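# Loss Aversion Enters the Exponent: Exact Dimension-Free Rates of the Generalized Proximal Point Method for Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bento and Soubeyran studied proximal steps penalized by a function $\Gamma$ of a quasi distance $q$. The exponents in their rates do not depend on $q$. We show that $q$ does enter the exponent when the estimate must hold for all convex objectives, in all dimensions, in terms of the initial distance to a minimizer. For exact steps, $\Gamma[q]=q^\alpha$ with $\alpha>1$, and regularization parameters in a compact subset of $]0,+\infty[$, the worst objective gap after $k$ steps has exact order $k^{-(\alpha-1)/(1+\alpha\kappa)}$ in the following two settings. For $\ell_p$ costs, $1\le p<\infty$, in which a decrease costs $\rho\ge1$ times as much as an increase,

$$\kappa=\frac1\rho\left(\sup_{t>0}\frac{\rho t^{p-1}-t}{1+t^p}\right)^2 .$$

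In particular, $\kappa=\rho$ for hiring and firing costs. Over the class of all quasi distances lying between $\beta_1$ and $\beta_2$ times the Euclidean distance, $\kappa=(\beta_2-\beta_1)/(2\beta_1)$. The lower bounds are attained by polyhedral functions of $O(\log^3k)$ variables. When $\kappa>0$, no function $\Gamma$ of the kind considered by Bento and Soubeyran gives a uniform rate better than $k^{-1/\kappa}$. The upper bounds follow from a weighted form of Fejér monotonicity.

**AMS Classification.** 49M37 · 65K10 · 90C25 · 90C60 · 91E10.

**Keywords** Proximal algorithms · Quasi distance · Lower bounds · Speed of convergence · Loss aversion

## 1 Introduction

The proximal point method of Martinet [1] and Rockafellar [2] never moves away from a minimizer of a convex function. This property, Fejér monotonicity, goes together with Güler's estimate [3]: the objective gap after $k$ steps is $O(1/k)$, with a constant that involves only the regularization parameters and the initial distance to a minimizer. For nonconvex functions, Attouch and Bolte [4] and Attouch et al. [5] obtained convergence from the Kurdyka-Lojasiewicz (KL) inequality. Moreno et al. [6] replaced the Euclidean distance by a quasi distance $q$, so that a move and its reversal may have different costs.

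Bento and Soubeyran [7] then allowed inexact steps and a general perturbation $\Gamma[q]$, with $\Gamma[q]=q^\alpha$ as the main case. Their example is a firm that pays different amounts to hire and to fire a worker. The exponents in their rates [7, Theorem 3.2] depend on $\alpha$ and on the Lojasiewicz exponent. The quasi distance affects only the constants, which also depend on the objective and on the sequence. Later work, such as [8, 9], has found superlinear regimes for related methods.

We ask how far the rates of [7] can be made uniform, in the manner of Güler's estimate, in the favorable case of a convex objective. The natural guess is $O(k^{-(\alpha-1)})$. This is the Euclidean rate of the basic high-order proximal method (see Nesterov [10]), and it persists for the quasi distances of [7] if the constant may depend on the diameter of a sublevel set.

We prove that this guess is false and find the correct order. For exact steps and regularization parameters bounded away from $0$ and $+\infty$, the worst gap over all convex functions and all dimensions, at unit initial distance, is of order

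$$k^{-\gamma},\qquad \gamma=\frac{\alpha-1}{1+\alpha\kappa},\tag{1}$$

where $\kappa$ is an explicit constant. Some cases are listed below, with $\rho\ge 1$ the ratio between the costs of opposite moves along a coordinate.

| Costs to change | $\kappa$ | $\gamma$ for $\alpha=2$ |
|---|---|---|
| Hiring and firing (asymmetric $\ell_1$) | $\rho$ | $1/(1+2\rho)$ |
| Asymmetric $\ell_2$ | $(\rho-1)^2/(4\rho)$ | $2\rho/(1+\rho^2)$ |
| Symmetric $\ell_4$ | $1/8$ | $4/5$ |
| Worst quasi distance with $\beta_1\lVert x-y\rVert_2\le q(x,y)\le\beta_2\lVert x-y\rVert_2$ | $(\beta_2-\beta_1)/(2\beta_1)$ | $\beta_1/\beta_2$ |

Thus an arbitrarily small asymmetry in the Euclidean cost already lowers the exponent. Exact sequences are particular runs of the inexact algorithm of [7], so the lower bounds also limit what can be proved about that algorithm.

The closest work we know is by Richtárik and Qian [11]. For an explicit, linearized method on smooth convex functions in an arbitrary norm, they prove an $O(k^{-1/3})$ estimate without assuming bounded sublevel sets. They show that Fejér monotonicity can fail, and they ask whether the gap between $k^{-1/3}$ and $k^{-1}$ is real. We do not treat their method. For the proximal method, (1) shows that the gap is real and gives the exponent in every $\ell_p$ norm with $1\le p<\infty$.

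The idea of controlling the product of an error and a growing distance comes from the analysis of the pure greedy algorithm by DeVore and Temlyakov [12]. The symmetric $\ell_1$ case of our upper bound is essentially their argument. The sharp exponent of that algorithm, which concerns quadratic objectives and exact line search, was determined by Klusowski and Siegel [13].

Section 2 describes the method and the two classes of costs. Section 3 proves the upper bounds and the matching lower bounds. Section 4 applies them to hiring and firing, and Section 5 concludes.

## 2 A Proximal Formulation with Asymmetric Costs

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, with a minimizer $x^*$. We write $\|\cdot\|_p$ for the $\ell_p$ norm, and $z_+$, $z_-$ for the positive and negative parts of a number or a vector.

**Definition 2.1.** *A quasi distance is a function $q:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$. A resistance function is a $C^1$ function $\Gamma:\mathbb R_+\to\mathbb R_+$ such that $\Gamma[0]=\Gamma'[0]=0$ and $\Gamma'$ is strictly increasing.*

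Every $\Gamma$ admitted in [7] is a resistance function. Fix $0<\bar\lambda\le\tilde\lambda<+\infty$ and a sequence $\{\lambda_k\}\subset[\bar\lambda,\tilde\lambda]$. Starting from $x^0\in\operatorname{dom}f$, the generalized proximal method chooses

$$x^{k+1}\in\operatorname{argmin}_{y\in\mathbb R^n}\{f(y)+\lambda_k\Gamma[q(x^k,y)]\}.\tag{2}$$

The gaps $r_k:=f(x^k)-f(x^*)$ are nonincreasing.

We work under one or the other of the following assumptions. The first is the standing assumption of [7].

**Assumption 2.1.** *For some $0<\beta_1\le\beta_2$, the quasi distance satisfies $\beta_1\|x-y\|_2\le q(x,y)\le\beta_2\|x-y\|_2$ for all $x,y$. In this case we set*

$$p:=2,\qquad K:=\beta_2/\beta_1,\qquad \kappa:=(K-1)/2.\tag{3}$$

**Assumption 2.2.** *For some $1\le p<\infty$, $\rho\ge1$ and $h^j_+,h^j_-\in[1,\rho]$, we have $q(x,y)=\nu(y-x)$, where*

$$\nu(z)=\Big(\sum_j\big[h_+^j(z_j)_++h_-^j(z_j)_-\big]^p\Big)^{1/p}.$$

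*In this case we set $\beta_1:=1$, $\beta_2:=\rho$ and*

$$\mu:=\sup_{t>0}\frac{\rho t^{p-1}-t}{1+t^p},\qquad\kappa:=\frac{\mu^2}{\rho}.\tag{4}$$

Under either assumption,

$$\beta_1\|x-y\|_p\le q(x,y)\le\beta_2\|x-y\|_p .\tag{5}$$

The lower bounds use $q(x,y)=\nu(y-x)$, with $\nu$ one of the sublinear functions

$$\nu_K(z):=\max\{\|z\|_2,\ K\|z_-\|_2\},\qquad \nu_{p,\rho}(z):=\big(\|z_+\|_p^p+\rho^p\|z_-\|_p^p\big)^{1/p}.\tag{6}$$

The first satisfies Assumption 2.1 with $\beta_1=1$ and $\beta_2=K$. The second satisfies Assumption 2.2.

**Remark 2.1.** Formula (4) gives $\kappa=\rho$ for $p=1$ and $\kappa=(\rho-1)^2/(4\rho)$ for $p=2$. It gives $\kappa=0$ only for $(p,\rho)=(2,1)$. For $\rho=1$ and $p>1$, the substitution $t\mapsto1/t$ shows that

$$\mu=\max_{0\le t\le1}\frac{|t^{p-1}-t|}{1+t^p}.$$

This is the constant $M_p$ known from the study of the numerical index of $L_p$; see Martín et al. [14].

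## 3 The Method for Convex Functions: Exact Speed of Convergence

### 3.1 Two auxiliary inequalities

The first inequality explains formula (4). For $p>1$, put $\phi(t):=|t|^{p-1}\operatorname{sign}t$.

**Proposition 3.1.** *Let $1<p<\infty$, $\rho\ge1$ and $(p,\rho)\ne(2,1)$, and let $\kappa$ be given by (4). There exist $A>0$, $B\in\,]0,1[$ and $L>0$ such that*

$$AB=\kappa,\qquad (p-1)A<1+p\kappa,\qquad A^{p-2}\,\frac{1+A}{1-B}=\rho^pB^{p-2}\,\frac{1-B}{1+A}=L,\tag{7}$$

*and, for all $s,v\in\mathbb R$ and $w\in[1,\rho^p]$,*

$$w\,\phi(v)(s+v)\ \ge\ L\big(\phi(s)v-\kappa|s|^p\big).\tag{8}$$

*Proof.* The quotient in (4) tends to zero at $0$ and at $+\infty$, and it is positive somewhere. It therefore attains its supremum $\mu>0$ at some $\tau>0$. Define

$$A:=\mu/\tau,\qquad B:=\mu\tau/\rho,\qquad L:=\rho\mu^{p-2}.$$

Then $AB=\kappa$. The nonnegative function $\mu(1+t^p)-\rho t^{p-1}+t$ vanishes at $\tau$, and so does its derivative. These two facts read

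$$1+A=\rho\tau^{p-2}(1-B),\qquad 1=\rho\tau^{p-2}(p-1-pB).$$

The first gives $B<1$ and the last two equalities in (7). Together they give $(1+A)(p-1-pB)=1-B$, that is,

$$(p-1)(A-B)=p\kappa+2-p.\tag{9}$$

Hence $(p-1)A=1+p\kappa-(p-1)(1-B)<1+p\kappa$, which completes (7).

Inequality (8) is clear for $s=0$. For $s\neq0$, divide by $|s|^p$ and put $u=v/s$. We must show that

$$w\,\phi(u)(1+u)\ge L(u-\kappa).\tag{10}$$

If $u\le-1$ or $0\le u\le\kappa$, the left side is nonnegative and the right side is nonpositive. On the two remaining intervals, the function $\psi(u):=\phi(u)(1+u)/(u-\kappa)$ is positive. By (9) and $AB=\kappa$,

$$\frac{\psi'(u)}{\psi(u)}=\frac{p-1}{u}+\frac1{1+u}-\frac1{u-\kappa}=\frac{(p-1)(u-A)(u+B)}{u(1+u)(u-\kappa)}.$$

So $\psi$ has its minimum over $]\kappa,+\infty[$ at $A$ and its maximum over $]-1,0[$ at $-B$. By (7), $\psi(A)=\rho^p\psi(-B)=L$. Therefore $w\psi\ge L$ on $]\kappa,+\infty[$ and $w\psi\le L$ on $]-1,0[$. Multiplying by $u-\kappa$ proves (10) on both intervals. □

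We denote by $\|\cdot\|_p'(y;v)$ the one-sided derivative of the norm at $y$ in the direction $v$.

**Proposition 3.2.** *Let $\kappa\ge0$ and let $g,z$ be vectors with $\langle g,z\rangle<0$. Suppose that*

$$\|\cdot\|_p'(y;v)\le\kappa\|y\|_p\quad\text{whenever } v=tz,\ t>0,\ \langle g,y+v\rangle=0.\tag{11}$$

*Then every $x$ with $\langle g,x+z\rangle>0$ satisfies*

$$\|x+z\|_p\le\left(\frac{\langle g,x\rangle}{\langle g,x+z\rangle}\right)^{\kappa}\|x\|_p.$$

*Proof.* For $s\in[0,1]$, put $y(s)=x+sz$ and $l(s)=\langle g,y(s)\rangle>0$. Apply (11) with $y=y(s)$ and $t=-l(s)/l'(s)$. It shows that the right derivative of $\log\|y(s)\|_p$ is at most $-\kappa\, l'(s)/l(s)$. Integration over $[0,1]$ gives the result. □

### 3.2 Weighted Fejér monotonicity and the upper bound

The iterates may move away from $x^*$, but only by an amount that is controlled by the decrease of the gap.

**Theorem 3.1.** *Let $f$ be proper, lower semicontinuous and convex, with a minimizer $x^*$. Let $\Gamma$ be a resistance function, and let Assumption 2.1 or Assumption 2.2 hold, with the corresponding $p$ and $\kappa$. If $\{x^k\}$ is generated by (2) and $r_{k+1}>0$, then*

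$$r_{k+1}^{\kappa}\,\|x^{k+1}-x^*\|_p\ \le\ r_k^{\kappa}\,\|x^k-x^*\|_p.\tag{12}$$

*Proof.* We may assume that $x^*=0$ and $f(0)=0$. Write $x=x^k$ and $z=x^{k+1}-x^k$. There is nothing to prove if $z=0$, so let $z\ne0$. Then $0<r_{k+1}<r_k$.

*Case of Assumption 2.2.* The optimality condition of the convex problem (2) provides $\xi\in\partial\nu(z)$ such that

$$g:=-\lambda_k\Gamma'[\nu(z)]\,\xi\in\partial f(x+z).$$

Since $\nu$ is sublinear, $\langle\xi,z\rangle=\nu(z)$ and $\langle\xi,\cdot\rangle\le\nu$. In particular, $\langle g,z\rangle<0$. To check (11), let $v=tz$ with $t>0$, and let $\langle\xi,y+v\rangle=0$.

a) If $p=1$, then
$$\|\cdot\|_1'(y;v)\le\|v\|_1\le\nu(v)=\langle\xi,-y\rangle\le\nu(-y)\le\rho\|y\|_1 .$$

b) If $(p,\rho)=(2,1)$, then $\xi$ is a positive multiple of $v$, so $\langle y,v\rangle=-\|v\|_2^2\le0$.

c) In the other cases, $\xi$ is a positive multiple of the vector $(w_j\phi(v_j))_j$ for some $w_j\in[1,\rho^p]$. Thus $\sum_jw_j\phi(v_j)(y_j+v_j)=0$. Summing (8) over the coordinates gives $\sum_j\phi(y_j)v_j\le\kappa\|y\|_p^p$, which is (11).

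The subgradient inequality gives $0<r_{k+1}\le\langle g,x+z\rangle$ and $r_k\ge r_{k+1}-\langle g,z\rangle$. Hence

$$\frac{r_k}{r_{k+1}}\ge1+\frac{-\langle g,z\rangle}{\langle g,x+z\rangle}=\frac{\langle g,x\rangle}{\langle g,x+z\rangle},$$

and (12) follows from Proposition 3.2.

*Case of Assumption 2.1.* Here $q(x,\cdot)$ need not be convex. We compare the step with a projection onto a sublevel set, a point of view taken from Bolte et al. [15].

Let $\bar x$ be the Euclidean projection of $x$ onto $\Omega:=\{f\le r_{k+1}\}$. Put $\delta=\|x-\bar x\|_2>0$ and $e=(x-\bar x)/\delta$. Since $f(\bar x)\le f(x^{k+1})$, (2) forces $q(x,x^{k+1})\le q(x,\bar x)$. Therefore $\|z\|_2\le K\delta$.

Let $u_1=\langle e,x\rangle$ and $u_2=\|x-u_1e\|_2$. Every $y\in\Omega$ satisfies $\langle e,y\rangle\le u_1-\delta$. The set $\Omega$ contains $x+z$ and, by convexity, $(r_{k+1}/r_k)x$. So $\langle e,z\rangle\le-\delta$ and $(1-r_{k+1}/r_k)u_1\ge\delta$. The second inequality gives

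$$u_1>\delta,\qquad\frac{u_1}{u_1-\delta}\le\frac{r_k}{r_{k+1}}.\tag{13}$$

The component of $z$ orthogonal to $e$ has norm at most $\delta\sqrt{K^2-1}$. Consequently,

$$\|x+z\|_2^2\le\|x\|_2^2-2u_1\delta+2u_2\delta\sqrt{K^2-1}+K^2\delta^2=\|u+\hat z\|_2^2,$$

where $u=(u_1,u_2)$ and $\hat z=\delta(-1,\sqrt{K^2-1})$ belong to $\mathbb R^2$.

The vectors $\hat g=(1,0)$ and $\hat z$ satisfy (11). Indeed, the conditions in (11) force $v=y_1(-1,\sqrt{K^2-1})$, and then

$$\langle y,v\rangle=-y_1^2+\sqrt{K^2-1}\,y_1y_2\le-y_1^2+\tfrac{K+1}2y_1^2+\tfrac{K-1}2y_2^2=\kappa\|y\|_2^2 .$$

Proposition 3.2 gives $\|u+\hat z\|_2\le(u_1/(u_1-\delta))^\kappa\|u\|_2$. Since $\|u\|_2=\|x\|_2$, (13) yields (12). □

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, let $\Gamma[q]=q^\alpha$ with $\alpha>1$, and let $\gamma$ be given by (1). Suppose that $\|x^0-x^*\|_p\le R$ with $R>0$, and put $R_1=(1+\beta_2/\beta_1)R$. Then*

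$$r_k\le\tilde\lambda(\beta_2R_1)^\alpha\left(1+\frac{k-1}{2^{\alpha/(\alpha-1)}\gamma}\right)^{-\gamma},\qquad k\ge1.\tag{14}$$

*Proof.* Put $F=\tilde\lambda(\beta_2R_1)^\alpha$ and $s_k=r_k/F$. Comparing $x^1$ with $x^*$ in (2) gives $r_1\le F$ and $q(x^0,x^1)\le q(x^0,x^*)$. By (5), $\|x^1-x^*\|_p\le R_1$.

Let $k\ge1$ and $r_{k+1}>0$. Then $s_k\le1$, and Theorem 3.1 gives $\|x^k-x^*\|_p\le R_1s_k^{-\kappa}$. Comparing $x^{k+1}$ with $x^k+t(x^*-x^k)$ in (2), we obtain

$$s_{k+1}\le(1-t)s_k+t^\alpha s_k^{-\alpha\kappa},\qquad t\in[0,1].$$

The choice $t=2^{-1/(\alpha-1)}s_k^{1/\gamma}$ gives $s_{k+1}\le(1-t/2)s_k$. Hence

$$s_{k+1}^{-1/\gamma}\ge s_k^{-1/\gamma}\Big(1+\frac t{2\gamma}\Big)=s_k^{-1/\gamma}+\frac1{2^{\alpha/(\alpha-1)}\gamma}.$$

Summation proves (14) as long as the gap is positive, and (14) is trivial once the gap vanishes. □

**Remark 3.1.** By convexity and (12), when $r_k>0$ every subgradient of $f$ at $x^k$ has dual norm at least $r_k^{1+\kappa}/(r_0^\kappa\|x^0-x^*\|_p)$. Along the sequence, $f$ therefore satisfies an inequality of Lojasiewicz type with exponent $1+\kappa$, outside the range $[0,1[$ treated in [7].

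### 3.3 The lower bound

In this subsection, $\nu$ is either $\nu_K$ with $K>1$ or $\nu_{p,\rho}$ with $(p,\rho)\ne(2,1)$. The number $\kappa>0$ is given by (3) or (4), respectively.

We construct a polygonal line along which (12) is nearly an equality, together with linear functions that decrease as steeply as possible along its edges. The objective will be a maximum of linear functions, as is usual in worst-case constructions; see, for example, [16]. The main difficulty is item ii) below: the function attached to one edge must stay below the prescribed values on all the other edges.

**Proposition 3.3.** *There exist constants $\bar\varepsilon\in\,]0,1/2]$ and $C_0,\omega>0$, numbers $\omega_i\in[\omega/2,\omega]$ and functions $N_i:[0,\bar\varepsilon]\to[1,+\infty[$, for $i\ge1$, that satisfy*

$$|\log N_i(\varepsilon)-\kappa\varepsilon|\le C_0(\varepsilon^2+2^{-i})\tag{15}$$

*and have the following property. Given $n\ge1$, $F_0>0$ and $\varepsilon_1,\dots,\varepsilon_n\in\,]0,\bar\varepsilon]$, define*

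$$D_0=1,\qquad D_i=N_i(\varepsilon_i)D_{i-1},\qquad F_i=(1-\varepsilon_i)F_{i-1},\qquad S_i=\frac{F_{i-1}}{\omega_iD_{i-1}}.\tag{16}$$

*Then there exist $y^0,\dots,y^n\in\mathbb R_+^{n+1}$ and $g^1,\dots,g^n\in\mathbb R^{n+1}$ such that, for $1\le i\le n$ and $0\le m\le n$:*

*i) $\|y^m\|_p=D_m$ and $\nu(y^i-y^{i-1})=\varepsilon_i\omega_iD_{i-1}$;*

*ii) $\langle g^i,y^m\rangle\le F_m$, with equality for $m=i-1$ and $m=i$;*

*iii) $-\langle g^i,z\rangle\le S_i\,\nu(z)$ for all $z$. Equality holds for the nonnegative multiples of $y^i-y^{i-1}$ and, if $\nu=\nu_{p,\rho}$, for no other $z$.*

*Proof.* Coordinates are numbered $0,\dots,n$, and $e_0,\dots,e_n$ is the canonical basis.

*The case $p=1$.* Take $\bar\varepsilon=1/2$, $\omega=\rho$, $\omega_i=(1-2^{-i})\rho$ and $N_i(\varepsilon)=1+\omega_i\varepsilon$. Then (15) holds with $\kappa=\rho$, and $\{S_i\}$ is strictly decreasing. Define

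$$y^0=e_0,\qquad y^i=y^{i-1}+\varepsilon_i\omega_iD_{i-1}e_i,\qquad g^i_j=\begin{cases}\omega_iS_i,&j<i,\\-S_j,&j\ge i.\end{cases}$$

Item i) is immediate. For $m\le i-1$, we have $\langle g^i,y^m\rangle=F_{i-1}D_m/D_{i-1}\le F_m$, with equality when $m=i-1$. For $m\ge i$,

$$\langle g^i,y^m\rangle=F_{i-1}-\sum_{j=i}^m\varepsilon_jF_{j-1}=F_m .$$

This proves ii). Item iii) follows coordinate by coordinate, since $0<\omega_i<\rho$ and $0<S_j<S_i$ for $j>i$.

*The case $p>1$.* We proceed in three steps.

*Step 1: one edge.* We choose constants $A,\omega,a_->0$, $a_+\ge0$, $B\in\,]0,1]$ and $\sigma\in\,]0,1[$ such that

$$\sigma A-(1-\sigma)B=\kappa,\qquad (1-\sigma)a_-B+\sigma a_+A=1,\qquad(1-\sigma)a_--\sigma a_+=1.\tag{17}$$

For $\nu_{p,\rho}$, take $A$ and $B$ from Proposition 3.1 and put

$$\sigma=\frac{B(1+A)}{A+B},\qquad\omega^p=\sigma A^p+(1-\sigma)\rho^pB^p,\qquad a_+=\frac{A^{p-1}}{\omega^p},\qquad a_-=\frac{\rho^pB^{p-1}}{\omega^p}.$$

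Then $1-\sigma=A(1-B)/(A+B)$, and the first two equalities in (17) are immediate. By (7), $(1-\sigma)a_-(1-B)=\sigma a_+(1+A)$. Together with the second equality, this gives the third.

For $\nu_K$, (17) is checked directly with

$$A=K-1,\quad B=1,\quad\sigma=\frac{K+1}{2K},\quad\omega=K\sqrt{1-\sigma},\quad a_+=0,\quad a_-=\frac1{1-\sigma}.$$

Now let $y$ be a vector with positive coordinates such that $\sum_{j\ge i}y_j^p=\sigma\|y\|_p^p$. Associate with $(y,i)$ the vectors

$$v_j=\begin{cases}-By_j,&j<i,\\ Ay_j,&j\ge i,\end{cases}\qquad\qquad \zeta_j=\frac{y_j^{p-1}}{\|y\|_p^p}\cdot\begin{cases}a_-,&j<i,\\-a_+,&j\ge i.\end{cases}\tag{18}$$

We claim that

$$\langle\zeta,y\rangle=1,\qquad\langle\zeta,v\rangle=-1,\qquad\nu(v)=\omega\|y\|_p,\qquad-\langle\zeta,z\rangle\le\frac{\nu(z)}{\omega\|y\|_p}\ \text{ for all }z.\tag{19}$$

The first two relations follow from (17).

For $\nu_{p,\rho}$, the third is the definition of $\omega$. The fourth holds because $-\omega\|y\|_p\,\zeta=\nabla\nu(v)$. Since $\nu^p$ is strictly convex, it is an equality only on the ray $\mathbb R_+v$.

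For $\nu_K$, the identity $\sigma A^2+1-\sigma=K^2(1-\sigma)$ gives $\|v\|_2=K\|v_-\|_2=\omega\|y\|_2$. The Cauchy-Schwarz inequality gives

$$-\langle\zeta,z\rangle\le\frac{\|z_-\|_2}{\sqrt{1-\sigma}\,\|y\|_2}=\frac{K\|z_-\|_2}{\omega\|y\|_2}.$$

This proves (19).

*Step 2: the polygonal line.* For all $i$, take $\omega_i=\omega$ and $N_i=N$, where

$$N(\varepsilon):=\big[\sigma(1+A\varepsilon)^p+(1-\sigma)(1-B\varepsilon)^p\big]^{1/p}.$$

This function is smooth on $[0,1/2]$, with $N(0)=1$ and $N'(0)=\kappa$, so (15) holds. For $0<\varepsilon\le1/2$ we have $1+\kappa\varepsilon\le N(\varepsilon)<1+A\varepsilon$, the first inequality being Jensen's.

For $\nu_K$, take $\bar\varepsilon=1/2$. For $\nu_{p,\rho}$, choose $\bar\varepsilon\le1/2$ so small that

$$(1-\varepsilon)(1+A\varepsilon)^{p-1}\le N(\varepsilon)^p,\qquad0\le\varepsilon\le\bar\varepsilon.\tag{20}$$

This is possible because both sides equal $1$ at $\varepsilon=0$, while their derivatives there satisfy $(p-1)A-1<p\kappa$ by (7).

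Define a strictly decreasing sequence by

$$W_0=1,\qquad W_i=\sigma\prod_{l=1}^{i-1}\Big(\frac{N(\varepsilon_l)}{1+A\varepsilon_l}\Big)^p\quad(1\le i\le n),\qquad W_{n+1}=0.$$

Put $y^0_j=(W_j-W_{j+1})^{1/p}>0$ and, for $1\le i\le n$,

$$y^i_j=\begin{cases}(1-B\varepsilon_i)\,y_j^{i-1},&j<i,\\(1+A\varepsilon_i)\,y_j^{i-1},&j\ge i.\end{cases}$$

Thus coordinate $j$ grows along the first $j$ edges and shrinks afterwards. We have $\|y^0\|_p=1$ and

$$\sum_{j\ge i}(y^{i-1}_j)^p=W_i\prod_{l=1}^{i-1}(1+A\varepsilon_l)^p=\sigma D_{i-1}^p .$$

By induction and the definition of $N$, it follows that $\|y^i\|_p=D_i$ for all $i$.

Step 1 therefore applies to $(y^{i-1},i)$. Let $v^i$ and $\zeta^i$ be the vectors (18), and put $g^i=F_{i-1}\zeta^i$. Since $y^i-y^{i-1}=\varepsilon_iv^i$, (19) gives i), iii) and the two equalities in ii).

*Step 3: compatibility of the edges.* Fix $1\le i<n$ and put $\Delta=g^{i+1}-g^i$. Then $\langle\Delta,y^i\rangle=F_i-F_i=0$. By (18),

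$$g^{i+1}_j=\frac{(1-\varepsilon_i)(1-B\varepsilon_i)^{p-1}}{N(\varepsilon_i)^p}\,g^i_j\quad(j<i),\qquad g^{i+1}_j=\frac{(1-\varepsilon_i)(1+A\varepsilon_i)^{p-1}}{N(\varepsilon_i)^p}\,g^i_j\quad(j>i).$$

For $j<i$, we have $g^i_j>0$ and the factor is at most $1$. For $j>i$, either $g^i_j=0$ (the case of $\nu_K$), or $g_j^i<0$ and the factor is at most $1$ by (20). Hence

$$\Delta_j\le0\quad(j<i),\qquad\Delta_j\ge0\quad(j>i).\tag{21}$$

a) Let $m\ge i$ and $P=\prod_{l=i+1}^m(1-B\varepsilon_l)$. The vector $y^m-Py^i$ is nonnegative, and its coordinates $j\le i$ vanish. By (21),
$$\langle\Delta,y^m\rangle=\langle\Delta,y^m-Py^i\rangle\ge0.$$

b) Let $m\le i$ and $P=\prod_{l=m+1}^i(1+A\varepsilon_l)^{-1}$. The vector $y^m-Py^i$ is nonnegative, and its coordinates $j\ge i$ vanish. By (21),
$$\langle\Delta,y^m\rangle=\langle\Delta,y^m-Py^i\rangle\le0.$$

For fixed $m$, the sequence $i\mapsto\langle g^i,y^m\rangle$ is thus nondecreasing for $i\le m+1$ and nonincreasing for $i\ge m$. At least one of the indices $m$, $m+1$ lies in $\{1,\dots,n\}$, and the value there is $F_m$. This proves ii). □

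It remains to choose the edges so that each one consists of a whole number of proximal steps.

**Theorem 3.3.** *Let $q(x,y)=\nu(y-x)$, where $\nu=\nu_K$ with $K>1$ or $\nu=\nu_{p,\rho}$ with $(p,\rho)\ne(2,1)$. Let $\Gamma$ be a resistance function. There exist $c,C>0$, depending only on $K$ or $(p,\rho)$ and on $\Gamma,\bar\lambda,\tilde\lambda$, with the following property.*

*For every prescribed sequence $\{\lambda_k\}\subset[\bar\lambda,\tilde\lambda]$ and every integer $T\ge2$, there exist a finite convex polyhedral function $f$ of at most $C\log^3T$ variables, with unique minimizer $x^*=0$, and a sequence generated by (2) with $\|x^0\|_p=1$, such that:*

*i) $r_k\ge c\,(k+1)^{-1/\kappa}$ for $0\le k\le T$;*

*ii) if $\Gamma[q]=q^\alpha$ with $\alpha>1$, then $r_k\ge c\,(k+1)^{-\gamma}$ for $0\le k\le T$, with $\gamma$ given by (1);*

*iii) if $\nu=\nu_{p,\rho}$, each of the first $T$ subproblems (2) has a unique solution.*

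*Proof.* We use the objects of Proposition 3.3. The letters $c$ and $C$ denote positive constants with the stated dependence, which may change from line to line.

*Step 1: preliminary estimates.* Put $\eta_i=(\bar\varepsilon/2)\,i^{-2/3}$. Suppose that $\varepsilon_l\in[\eta_l,2\eta_l]$ for $l\le i$, and let $H_i=\varepsilon_1+\dots+\varepsilon_i$, with $H_0=0$. Since $\sum_l\eta_l^2<+\infty$, (15) and (16) give a constant $C_1\ge1$, independent of $i$, of $F_0$ and of the choice of the $\varepsilon_l$, such that

$$\frac{e^{\kappa H_i}}{C_1}\le D_i\le C_1e^{\kappa H_i},\qquad\frac{e^{-H_i}}{C_1}\le\frac{F_i}{F_0}\le e^{-H_i},\qquad H_i\ge\frac{\bar\varepsilon}2\,i^{1/3}.\tag{22}$$

In particular, $\eta_{i+1}D_i\ge c_0$ for a constant $c_0>0$ with the same independence. Fix

$$\bar d:=c_0\omega/2,\qquad F_0:=(\omega/2)\,\bar\lambda\,\Gamma'[\bar d].$$

*Step 2: choice of the edges.* Let $k_0=0$. Suppose that $k_{i-1}$ and $\varepsilon_l\in[\eta_l,2\eta_l]$, $l<i$, have been chosen. They determine $D_{i-1}$, $F_{i-1}$ and $S_i$, and we have $S_i\le2F_0/\omega=\bar\lambda\Gamma'[\bar d]$. For $k=k_{i-1},k_{i-1}+1,\dots$, define $d_k\in\,]0,\bar d]$ by

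$$\lambda_k\Gamma'[d_k]=S_i.\tag{23}$$

Stop at the first index $k_i$ for which

$$\varepsilon_i:=\frac1{\omega_iD_{i-1}}\sum_{k_{i-1}\le k<k_i}d_k\ \ge\ \eta_i.\tag{24}$$

This index is finite because $\lambda_k\le\tilde\lambda$. Since $d_k\le\bar d\le\eta_i\omega_iD_{i-1}$, we also have $\varepsilon_i\le2\eta_i$. The construction thus continues for all $i$.

*Step 3: the gaps.* Define $\hat r_0=F_0$ and $\hat r_{k+1}=\hat r_k-S_id_k$ for $k_{i-1}\le k<k_i$. By (16) and (24), $\hat r_{k_i}=F_i$. For $k_{i-1}\le k<k_i$ we have $F_{i-1}\le2F_i\le2\hat r_{k+1}$, so (22) gives

$$S_i\le CF_{i-1}^{1+\kappa}\le C\hat r_{k+1}^{\,1+\kappa}.\tag{25}$$

For every $a>0$, the mean value theorem gives

$$\hat r_{k+1}^{\,-a}-\hat r_k^{\,-a}\le a\,\hat r_{k+1}^{\,-1-a}S_id_k.\tag{26}$$

For $a=\kappa$, the right side is bounded, by (25) and $d_k\le\bar d$. Summing, we get

$$\hat r_k\ge c\,(k+1)^{-1/\kappa},\qquad k\ge0.\tag{27}$$

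If $\Gamma[q]=q^\alpha$, then (23) and (25) give

$$S_id_k\le CS_i^{\alpha/(\alpha-1)}\le C\hat r_{k+1}^{\,1+1/\gamma}.$$

So the right side of (26) is also bounded for $a=1/\gamma$, and

$$\hat r_k\ge c\,(k+1)^{-\gamma},\qquad k\ge0.\tag{28}$$

*Step 4: the objective.* Let $n$ be the least index with $k_n\ge T$. Then $k_{n-1}<T$, and (27) and (22) give

$$cT^{-1/\kappa}\le F_{n-1}\le F_0\exp\big(-\tfrac{\bar\varepsilon}2(n-1)^{1/3}\big).$$

Hence $n+1\le C\log^3T$. Take the vectors $y^m$ and $g^i$ of Proposition 3.3 and define

$$f(x):=\max\Big\{\frac{F_n}{D_n}\|x\|_\infty,\ \langle g^1,x\rangle,\dots,\langle g^n,x\rangle\Big\},\qquad x\in\mathbb R^{n+1}.\tag{29}$$

This function is convex and polyhedral, and it has the unique minimizer $0$. We have $(F_n/D_n)\|y^m\|_\infty\le F_n\le F_m$, so Proposition 3.3 ii) gives $f(y^m)=F_m$.

The linear minorant $\langle g^i,\cdot\rangle$ thus agrees with $f$ at $y^{i-1}$ and at $y^i$. By convexity, it agrees with $f$ on the whole edge $[y^{i-1},y^i]$.

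*Step 5: the proximal sequence.* Put $x^0=y^0$ and

$$x^{k+1}=x^k+d_k\,\frac{y^i-y^{i-1}}{\nu(y^i-y^{i-1})},\qquad k_{i-1}\le k<k_i,\quad1\le i\le n.$$

By (24) and Proposition 3.3 i), $x^{k_i}=y^i$. So $x^k$ and $x^{k+1}$ both lie on the $i$-th edge when $k_{i-1}\le k<k_i$. It follows that $f(x^{k+1})=f(x^k)-S_id_k$, and hence $r_k=\hat r_k$ for $k\le k_n$.

For every $z$, Proposition 3.3 iii) and (23) give

$$\begin{aligned}f(x^k+z)+\lambda_k\Gamma[\nu(z)]&\ge f(x^k)+\langle g^i,z\rangle+\lambda_k\Gamma[\nu(z)]\\&\ge f(x^k)-S_i\nu(z)+\lambda_k\Gamma[\nu(z)]\\&\ge f(x^k)-S_id_k+\lambda_k\Gamma[d_k].\end{aligned}$$

Equality holds throughout for $z=x^{k+1}-x^k$, so $x^{k+1}$ solves (2). After $k_n$, continue with any solutions of (2), which exist because $f$ is coercive. Items i) and ii) now follow from (27) and (28).

Finally, equality in the last line forces $\nu(z)=d_k$. If $\nu=\nu_{p,\rho}$, equality in the second line also fixes the direction of $z$. This proves iii). □

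Combining the two bounds gives the result announced in (1).

**Theorem 3.4.** *Let $\Gamma[q]=q^\alpha$ with $\alpha>1$, and fix $\{\lambda_k\}\subset[\bar\lambda,\tilde\lambda]$. Consider one of the following classes of costs:*

*a) all quasi distances satisfying Assumption 2.1 with given $\beta_1,\beta_2$, where $p$ and $\kappa$ are given by (3);*

*b) the quasi distances $\nu_{p,\rho}(y-x)$ with given $1\le p<\infty$ and $\rho\ge1$, where $\kappa$ is given by (4).*

*Let $E_k$ be the supremum of $f(x^k)-f(x^*)$ over all dimensions, all $q$ in the class, all proper lower semicontinuous convex $f$ with a minimizer $x^*$, and all sequences (2) with $\|x^0-x^*\|_p\le1$. Then there exist $c,C>0$ such that*

$$c\,k^{-\frac{\alpha-1}{1+\alpha\kappa}}\le E_k\le C\,k^{-\frac{\alpha-1}{1+\alpha\kappa}},\qquad k\ge1.$$

*Proof.* The upper bound is Theorem 3.2. For the lower bound in a), we may assume that $\beta_1=1$, after replacing $q$ by $q/\beta_1$ and $\lambda_k$ by $\beta_1^\alpha\lambda_k$.

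If $\kappa>0$, apply Theorem 3.3 ii) with $T=k+1$. If $\kappa=0$, then $q$ is the Euclidean distance. Take $f(x)=S|x|$ on $\mathbb R$, with $x^0=1$ and $S=\alpha\bar\lambda(2k)^{1-\alpha}$. Every step has length at most $1/(2k)$, so $f(x^k)\ge S/2$. □

**Remark 3.2.**

a) When $\kappa>0$, the exponent in (12) cannot be lowered uniformly in the dimension. By (22), the products $F_n^{\kappa'}D_n$ tend to $+\infty$ for every $\kappa'<\kappa$.

b) The examples lie within the framework of [7]. In each dimension, the costs (6) are bounded above and below by positive multiples of the Euclidean distance. Exact steps satisfy [7, Algorithm 3.1] for any tolerance, provided its parameter $b$ is at least $\tilde\lambda$. The subgradients of (29) are bounded away from zero outside the origin, so this function has the KL property with exponent $\theta=0$. This is the most favorable case of [7, Theorem 3.2], in which the method terminates after finitely many steps.

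c) The objective in Theorem 3.3 depends on the horizon $T$. The theorem limits estimates that are uniform in the objective and in the dimension. It is compatible with the asymptotic rates of [7] for a fixed function.

## 4 Application. Hiring, Firing and the Price of Loss Aversion

### 4.1 The model

In [7, Section 4.2], $x_j$ is the number of workers of type $j$, and $f(x)$ is the profit that the firm has yet to capture. Hiring one worker of type $j$ costs $h^j_+>0$ and firing one costs $h^j_->0$. After multiplying the $j$-th coordinate by $\min\{h^j_+,h^j_-\}$, we obtain Assumption 2.2 with

$$p=1,\qquad\kappa=\rho=\max_j\max\Big\{\frac{h^j_-}{h^j_+},\frac{h^j_+}{h^j_-}\Big\}.$$

For a concave profit, Theorem 3.2 bounds the residual profit after $k$ periods by a multiple of $k^{-(\alpha-1)/(1+\alpha\rho)}$, whatever the number of types. By Theorem 3.4, this order is exact when $h_-^j=\rho h_+^j$ for all $j$.

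The slow example has a simple reading. During stage $i$, hiring workers of type $i$ yields slightly more per unit of cost than dismissing any of the earlier recruits. The firm therefore keeps hiring, although the optimal workforce contains none of these recruits. By the time the residual profit has fallen to $r$, the excess workforce is of order $r^{-\rho}$. Theorem 3.1 shows that no concave profit produces a larger order of growth.

### 4.2 Resistance to change versus loss aversion

The model has two behavioral parameters. The exponent $\alpha$ measures how weakly the agent resists small changes. The ratio $\rho$ compares the weights of a loss and of an equal gain, like the loss aversion coefficient of Tversky and Kahneman [17]. For the uniform rate, the results above give three findings.

- **Weaker resistance helps.** The exponent $(\alpha-1)/(1+\alpha\rho)$ increases with $\alpha$. This agrees with the comparison of upper bounds in [7, Section 4.4], and here it is a comparison of exact orders.

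- **Loss aversion slows the process.** For fixed $\alpha$, the exponent decreases to zero as $\rho$ grows.

- **Weaker resistance cannot fully offset loss aversion.** As $\alpha\to+\infty$, the exponent tends to $1/\rho$. By Theorem 3.3 i), no resistance function achieves a larger one. With Euclidean costs, the exponent $\alpha-1$ is unbounded.

For example, suppose that firing costs twice as much as hiring. Quadratic resistance then gives the exact order $k^{-1/5}$, and no resistance function guarantees an order better than $k^{-1/2}$.

## 5 Conclusion

For convex objectives, exact steps and regularization parameters in a compact subset of $]0,+\infty[$, we have determined the dimension-free order of convergence of the generalized proximal method with power resistance. The result covers every asymmetric $\ell_p$ cost with $1\le p<\infty$, as well as the worst case among the quasi distances admitted in [7]. In both settings, one constant $\kappa$ governs how far the iterates can move away from a minimizer, how fast the values decrease, and how much can be gained by changing the resistance function.

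We have not determined the exponent of an arbitrary individual quasi distance, nor the least dimension in which the worst case can persist for $k$ steps.
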